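# The price of forgetting arrival times in a microclustering model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-exchangeable random partitions of Di Benedetto, Caron and Teh are obtained by running a Cox process and keeping only the order in which its points arrive. We ask what is lost with the arrival times. For the generalized gamma version of the model, with power-law parameter $\sigma\in(0,1)$ and growth parameter $\xi>0$, the answer changes at $\sigma+\xi=2$. We prove that the intractable likelihood of the partition is locally asymptotically normal, and we compute its Fisher information. This equals the information in the time-stamped data if and only if $\sigma+\xi\le2$. In contrast, the infinite partition determines the arrival times with vanishing error if and only if $\sigma+\xi\ge2$. We also construct an estimator of all three parameters that is efficient in every regime and requires no simulation. The main tool is a distribution-free clock computed from the partition alone.

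## 1. Introduction

In an exchangeable random partition of $\mathbb N$, every cluster that grows at all grows linearly with the sample size. Applications such as entity resolution call for sublinear growth, known as microclustering [11]. Di Benedetto, Caron and Teh [2] achieved it with a continuous-time construction. Each atom of a completely random measure starts emitting points when time reaches its location. The points are numbered by their arrival times $\tau_1<\tau_2<\cdots$, and two numbers share a cluster when their points come from the same atom.

The times are then discarded, and the statistician sees only the partition $\Pi_n$ of $\{1,\dots,n\}$. Its likelihood is an integral over the $n$ missing times, which is approximated in [2] by sequential Monte Carlo. This raises a question: *how much information did the times carry?*

We answer it for the generalized gamma family fitted in [2]. In this family a given cluster has size of order $n^{1/(1+\xi)}$, and the number of clusters $K_n$ is of order $n^{(\sigma+\xi)/(1+\xi)}$. We show the following.

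- The likelihood of $\Pi_n$ is locally asymptotically normal. If $\sigma+\xi\le2$, discarding the times costs nothing. If $\sigma+\xi>2$, it costs a positive fraction of the information about $\xi$, and this fraction tends to one as $\xi\to\infty$.
- An explicit estimator attains the information bound for all parameter values, including the critical line.
- The times can be recovered from the infinite partition, with error tending to zero, exactly when $\sigma+\xi\ge2$.

Off the critical line, therefore, the times are statistically valuable precisely when they can eventually be reconstructed.

Section 2 recalls the model, and Section 3 constructs the clock. Section 4 gives the information bound and the estimator. Section 5 treats recovery of the times, and Section 6 discusses related work. Except for one short argument, the proofs are in the appendices.

## 2. Background material

### 2.1. The model

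Let $W=\sum_j\omega_j\delta_{\vartheta_j}$, where the pairs $(\omega_j,\vartheta_j)$ form a Poisson process on $(0,\infty)^2$ with mean measure
$$
\rho(d\omega)\,\alpha(d\theta)=\frac{\omega^{-1-\sigma}e^{-\zeta\omega}}{\Gamma(1-\sigma)}\,d\omega\;\gamma\xi\theta^{\xi-1}d\theta,
\qquad \sigma\in(0,1),\quad \xi,\gamma,\zeta>0 .
$$
Given $W$, the atoms emit points independently, atom $j$ at rate $\omega_j$ on $[\vartheta_j,\infty)$. The resulting partition of $\mathbb N$ is $\Pi=(\Pi_n)_{n\ge1}$. The $j$th cluster to appear has smallest element $i_j$, first arrival time $s_j=\tau_{i_j}$, and size $m_{n,j}$ in $\Pi_n$. An item that is not the smallest in its cluster is called a *repeat*. The number of singletons of $\Pi_n$ is $K_{n,1}$.

Put
$$
\phi=(\sigma,\xi),\qquad p=\sigma+\xi,\qquad \beta=\gamma\zeta^{p},\qquad \eta=(\sigma,\xi,\log\beta).
$$
Dividing all times by $\zeta$ turns $(\gamma,\zeta)$ into $(\beta,1)$. Thus $\zeta$ is a unit of time, and the law of $\Pi$ depends only on $\eta$. The inference in [2] fixes $\gamma=1$, which gives the same family of partitions. We write $P_{\eta,\zeta}$ for the law of the arrival process and $P_\eta=P_{\eta,1}$. Probabilistic statements refer to $P_\eta$ unless we say otherwise.

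The relevant scales are
$$
t_n=\Big(\frac{(1+\xi)n}{\beta}\Big)^{\frac1{1+\xi}},\qquad
k_n=C_\phi\beta t_n^{p},\qquad
k_n'=\frac{(1-\sigma)\beta t_n^{\xi}}{p^2},\qquad
C_\phi=\frac{\Gamma(\sigma)\Gamma(\xi+1)}{\Gamma(p+1)} .
$$
By [2, Propositions 3 and 5], almost surely $\tau_n\sim t_n$, $K_n\sim k_n$ and $m_{n,j}\sim\omega_j^*t_n$, where $\omega_j^*$ is the weight of the atom of cluster $j$.

We set $L=\log n$. The notation $\tilde O(a_n)$ means $O_P(a_nL^C)$ for some constant $C$.

### 2.2. Clusters at a fixed time

Describe a cluster present at time $t$ by its size $M_j(t)$ and by $X_j(t)=-\log(1-s_j/t)$. For $\varepsilon\ge0$, $m\ge1$ and $x,y>0$, define
$$
\begin{aligned}
w_{\phi,\varepsilon}(m,y)&=\frac{\Gamma(m-\sigma)}{m!\,\Gamma(1-\sigma)}\,\xi(1-e^{-y})^{\xi-1}e^{-(1+\sigma)y}(1+\varepsilon e^y)^{\sigma-m},\\
g_{\phi,\varepsilon}(m,x)&=\int_0^x me^{-m(x-y)}w_{\phi,\varepsilon}(m,y)\,dy .
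\end{aligned}\tag{2.1}
$$
Both functions are extended by zero to $(-\infty,0]$, and we omit $\varepsilon$ when it is zero. Integrals of functions of $(m,x)$ include the sum over $m$.

The pairs $(M_j(t),X_j(t))$ form a Poisson process with intensity $\beta t^pg_{\phi,1/t}$. Indeed, atoms at $\theta$ with $m$ arrivals by time $t$ have intensity
$$
\frac{\Gamma(m-\sigma)}{m!\,\Gamma(1-\sigma)}(t-\theta)^m(1+t-\theta)^{\sigma-m}\alpha(d\theta),
$$
which becomes $\beta t^pw_{\phi,1/t}(m,y)\,dy$ when $\theta=t(1-e^{-y})$. The $m$ arrivals are uniform on $(\theta,t)$, so $X_j(t)-y$ is exponential with rate $m$.

The limit $g_\phi/C_\phi$ is the probability density of $(M,X)$, where
$$
\Pr(M=m)=\frac{\sigma\Gamma(m-\sigma)}{m!\,\Gamma(1-\sigma)},\qquad
V\sim\mathrm{Beta}(\xi,1+\sigma),\qquad X=-\log(1-V)+\mathcal E/M .
$$
Here $\mathcal E$ is standard exponential, and $M,V,\mathcal E$ are independent. The law of $M$ is the Sibuya distribution, for which $1-\mathbb Ez^M=(1-z)^\sigma$. Hence $U=1-e^{-X}$ satisfies
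$$
\Pr(U\le u)=\mathbb E\Big[\Big(\frac{(u-V)_+}{1-V}\Big)^{\sigma}\Big]=u^p,\qquad 0\le u\le1. \tag{2.2}
$$

## 3. A clock read from the partition

The obvious approximation $\tau_i/\tau_n\approx(i/n)^{1/(1+\xi)}$ inherits the fluctuations of $W$, which have relative size $t_n^{-\xi/2}$. This is too coarse for inference at precision $k_n^{-1/2}$. The repeats provide a better clock.

For $l<n$, let $R_l$ be the number of items in $\{l,\dots,n-1\}$ whose cluster has an element smaller than $l$. Define
$$
H_i=\sum_{l\le i,\ l\text{ a repeat}}\frac1{R_l}\quad(i<n),\qquad H_n=\infty. \tag{3.1}
$$
These numbers are computed from $\Pi_n$ in $O(n)$ operations. We compare them with the unobserved quantities $x_i=-\log(1-\tau_i/\tau_n)$.

Let $H(x)$ be the sum of $1/R_l$ over the repeats $l<n$ with $x_l\le x$. Let $R(x)$ count the items $i<n$ such that $x_{i_j}<x\le x_i$, where $j$ is the cluster of $i$. Then $H(x_i)=H_i$ and $R(x_l)=R_l$.

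**Proposition 1.** *Whatever the base measure and the Lévy measure of $W$, the process*
$$
H(x)-\int_0^x\mathbb 1_{R(y)>0}\,dy,\qquad x\ge0,
$$
*is a square-integrable martingale with predictable variation $\int_0^x\mathbb 1_{R(y)>0}R(y)^{-1}dy$. The filtration initially contains $\tau_n$ and the sizes and first arrival times of the clusters of $\Pi_{n-1}$, and it reveals each repeat $l<n$ at $x_l$.*

*Proof.* Given $W$, the joint density of the first $n$ times and of the atoms $j(1),\dots,j(n)$ that emit them is
$$
\exp\Big(-\int_0^{\tau_n}W([0,s])\,ds\Big)\prod_{i\le n}\omega_{j(i)}\mathbb 1_{\vartheta_{j(i)}\le\tau_i}.
$$
Fix $\tau_n$, $j(n)$, and the atom, size and first arrival time of each cluster of $\Pi_{n-1}$. The density is then constant in the remaining times. So the repeats of cluster $j$ form a uniform sample from $(s_j,\tau_n)$, independently over $j$.

On the $x$ scale, these repeats are $x_{i_j}$ plus independent standard exponential variables. The process counting all repeats therefore has intensity $R(x)$. Integrating the bounded predictable process $\mathbb 1_{R>0}/R$ against the compensated counting process gives the result. ∎

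**Corollary 2.** *Let $n_0=\lceil n/2\rceil$. Under $P_\eta$,*
$$
\sup_{L^{-2}\le x\le2\log L}\big|H(x)-H_{n_0}-(x-x_{n_0})\big|=\tilde O(n^{-1/2}).
$$

Thus $e^{H_{n_0}-H_i}$ estimates $(\tau_n-\tau_i)/(\tau_n-\tau_{n_0})$. Away from the two ends of the sample, the partition remembers its arrival times up to an affine map, with an error much smaller than $k_n^{-1/2}$. What remains unknown is the unit of time and the origin. Moving the origin translates all the $x_i$ by the same amount.

## 4. Properties and inference

### 4.1. Asymptotic properties

Introduce the parameter score and the translation score
$$
\ell=(\ell_\sigma,\ell_\xi)^\top=\nabla_\phi\log g_\phi,\qquad q=\partial_x\log g_\phi .
$$
Their moments are always taken under the law of $(M,X)$. By (2.1),
$$
\ell_\sigma=-\sum_{i=1}^{M-1}\frac1{i-\sigma}+\mathbb E[\log(1-V)\mid M,X],\qquad
\ell_\xi=\frac1\xi+\mathbb E[\log V\mid M,X], \tag{4.1}
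$$
so $\ell$ is square integrable. Let $\ell^*$ be $\ell$ minus its orthogonal projection on the square-integrable elements of $\mathrm{span}\{1,q\}$. Set
$$
I=\mathrm{Cov}(\ell),\qquad J=\mathrm{Cov}(\ell^*),\qquad
\mathbf J=\mathrm{diag}(J,1),\qquad D_n=\mathrm{diag}(k_n,k_n,k_n')^{1/2}.
$$

**Theorem 3 (Local asymptotic normality).** *Let $\eta_n=\eta+D_n^{-1}h_n$, where $h_n\to h=(h_\phi,h_3)\in\mathbb R^2\times\mathbb R$.*

*(i) Partition data. There are random vectors $\Delta_n\Rightarrow\mathcal N(0,\mathbf J)$, not depending on $h$, such that*
$$
\log\frac{P_{\eta_n}(\Pi_n)}{P_\eta(\Pi_n)}=h^\top\Delta_n-\tfrac12h^\top\mathbf Jh+o_P(1).
$$

*(ii) Time-stamped data. For $a\in\mathbb R$, define the unit of time $\zeta_n$ by*
$$
\beta_n(t_n/\zeta_n)^{p_n}=\beta t_n^p\exp(a/\sqrt{k_n}),
$$
*where $\beta_n,p_n$ correspond to $\eta_n$. The log-likelihood ratio of $P_{\eta_n,\zeta_n}$ to $P_\eta$ for the observation $(\Pi_n,\tau_1,\dots,\tau_n)$ equals $\Lambda_n(a,h)-\frac12Q(a,h)+o_P(1)$. Here $\Lambda_n$ is linear in $(a,h)$, and*
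$$
\Lambda_n(a,h)\Rightarrow\mathcal N(0,Q(a,h)),\qquad Q(a,h)=\mathbb E(a+h_\phi^\top\ell)^2+h_3^2 .
$$

Since $\min_aQ(a,h)=h_\phi^\top Ih_\phi+h_3^2$, the efficient information for $\eta$ is $\mathrm{diag}(I,1)$ with the times and $\mathrm{diag}(J,1)$ without them. The next result compares the two. Write $\psi_1$ for the trigamma function and $\mathcal I_\sigma$ for the Fisher information of the Sibuya distribution.

**Proposition 4 (Phase transition).**

*(i) If $\sigma+\xi\le2$, then $\mathbb Eq^2=\infty$ and $J=I$.*

*(ii) If $\sigma+\xi>2$, then $\mathbb Eq^2<\infty$ and*
$$
J=I-\frac{\mathrm{Cov}(\ell,q)\,\mathrm{Cov}(\ell,q)^\top}{\mathrm{var}(q)},\qquad J_{\xi\xi}<I_{\xi\xi}.
$$

*(iii) If $\xi>2$, then*
$$
\frac{J_{\xi\xi}}{I_{\xi\xi}}\le p^2\Big\{\psi_1(\xi)-\psi_1(p+1)-\frac{(1+\sigma)(\xi-2)}{p(\xi-1)^2}\Big\},
$$
*and the right side is $O(\xi^{-2})$ as $\xi\to\infty$.*

*(iv) In all cases $J$ is positive definite and $(J^{-1})_{\sigma\sigma}<1/\mathcal I_\sigma$.*

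The threshold can be read from observable growth rates: nothing is lost exactly when $K_n=O(m_{n,1}^2)$.

**Example 5.** The experiments in [2] use $\xi\in\{1,2,3\}$. For every $\sigma\in(0,1)$, there is no loss at $\xi=1$ and a strict loss at $\xi=2$ and $\xi=3$. At $(\sigma,\xi)=(1/2,3)$, part (iii) gives $J_{\xi\xi}/I_{\xi\xi}<0.48$.

### 4.2. Inference

The estimator inserts the clock (3.1) into truncated score equations and treats the origin of time as unknown. It has three stages. If any quantity below is undefined or leaves the parameter space, the estimator takes an arbitrary fixed value.

**Pilot.** Put
$$
\tilde\sigma=\frac{K_{n,1}}{K_n},\qquad 1+\tilde\xi=\frac{1-\tilde\sigma}{1-\log_2(K_n/K_{n_0})}.
$$
Let $\bar\phi=(\bar\sigma,\bar\xi)$ be a nearest point to $(\tilde\sigma,\tilde\xi)$ in $r\mathbb Z^2$, where $r=e^{-\sqrt{\log n}}$. Calibrate the clock by
$$
Y_i=H_i-H_{n_0}+\bar c,\qquad \bar c=-\log\big(1-2^{-1/(1+\bar\xi)}\big).
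$$

**Scoring.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$
\chi_L(m,x)=\mathbb 1_{m\le L}\,\chi(Lx)\chi(Le^{-x}),\qquad \Phi_\phi=(1,q,\ell_\sigma,\ell_\xi)^\top,
$$
$$
f=\chi_L\Phi_{\bar\phi},\qquad B=\int f\,\Phi_{\bar\phi}^\top g_{\bar\phi},\qquad S=\sum_{j\le K_n}f(m_{n,j},Y_{i_j}),
$$
with $f(m,\infty)=0$. For $z=(\log A,c,\phi')$ with $\phi'=(\sigma',\xi')$, let
$$
\varepsilon(z)=\Big(\frac{A}{(1+\xi')n}\Big)^{\frac1{1-\sigma'}},\qquad
\mu(z)=\int f(m,x-c)\,g_{\phi',\varepsilon(z)}(m,x),\qquad F(z)=\frac SA-\mu(z).
$$
Start from $(\log(K_n/C_{\bar\phi}),0,\bar\phi)$ and apply the map $z\mapsto z+B^{-1}F(z)$ a total of $\lceil L\rceil$ times. Call the result $\hat z=(\log\hat A,\hat c,\hat\sigma,\hat\xi)$.

**The third parameter.** With $n_1=n-\lceil n/L\rceil$ and $\hat u=1-e^{-Y_{n_1}-\hat c}$, set
$$
\hat t=\Big(\frac{(1+\hat\xi)(n-n_1)}{\hat A\,(1-\hat u^{1+\hat\xi})}\Big)^{\frac1{1-\hat\sigma}},\qquad
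\hat\beta=\hat A\,\hat t^{-(\hat\sigma+\hat\xi)},\qquad \hat\eta_n=(\hat\sigma,\hat\xi,\log\hat\beta).
$$

**Theorem 6 (Efficiency).** *For every $\eta$, with $\Delta_n$ as in Theorem 3,*
$$
D_n(\hat\eta_n-\eta)=\mathbf J^{-1}\Delta_n+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathbf J^{-1}).
$$

By Le Cam's third lemma, $\hat\eta_n$ is regular. By the convolution theorem [16, Section 3.11], every regular estimator based on $\Pi_n$ has a limit law equal to $\mathcal N(0,\mathbf J^{-1})$ convolved with another distribution. The optimal rates are therefore $n^{(\sigma+\xi)/(2+2\xi)}$ for $(\sigma,\xi)$ and $n^{\xi/(2+2\xi)}$ for $\beta$. Consistency also shows that distinct values of $\eta$ give mutually singular laws of $\Pi$.

## 5. Recovering the arrival times

Suppose now that $\eta$ is known, that $\zeta=1$, and that the whole partition $\Pi$ is observed.

**Theorem 7.** *There are measurable functions $\hat\tau_n(\Pi)$ with $\hat\tau_n(\Pi)-\tau_n\to0$ in probability if and only if $\sigma+\xi\ge2$. In that case they can be chosen so that the convergence is almost sure.*

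One calculation explains why Theorem 7 and Proposition 4 point in opposite directions. New clusters appear at a rate of order $t^{p-1}$. Those appearing between times $1$ and $t$ thus carry information of order $\int_1^ts^{p-3}ds$ about a shift of the origin.

If $p<2$, a bounded shift can never be detected with certainty, but it is also harmless for estimating $\eta$. If $p>2$, the shift can be estimated. However, the information comes from the same clusters that identify $\xi$, so the origin acts as a nuisance parameter. At $p=2$ the integral diverges logarithmically, and a negligible fraction of the clusters suffices to locate the origin.

## 6. Discussion

The growth results of [2] yield consistent moment estimators, which we use as pilots. Ascolani, Beraha and Favaro [1] study the Ewens–Pitman maximum likelihood estimator under general sampling schemes. Their results cover the present model and give consistency for $\sigma$; they leave rates of convergence as a question. We know of no earlier information bound or efficient estimator for this model.

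More is known in the exchangeable case. For the two-parameter Chinese restaurant process, Koriyama, Matsuda and Komaki [7] show that the error in the discount parameter, multiplied by $\sqrt{K_n}$, has limiting variance $1/\mathcal I_\sigma$. The strength parameter of that process cannot be estimated consistently. See also [3, 6]. Here all parameters can be estimated, and Proposition 4(iv) shows that the order of the items strictly reduces the variance per cluster for $\sigma$.

Naulet, Rousseau and Caron [12] found a similar separation into two rates for generalized gamma multigraphs, where the degree counts are sufficient. Gao and van der Vaart [4] proved local asymptotic normality for affine preferential attachment, whose likelihood is explicit.

Several of our tools are classical. Once repeats are viewed as left-truncated observations, (3.1) is the cumulative hazard associated with the Lynden-Bell estimator [10, 15], and Proposition 1 is the martingale argument of Keiding and Gill [5]. The exponent $2$ is the familiar boundary for estimating an unknown endpoint of a density [13]. Rounding a pilot is Le Cam's device. Transferring a likelihood expansion to coarser data by means of an estimator follows ideas of Le Cam and Yang [9].

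Our results are asymptotic, and the tuning constants were chosen to simplify the proofs. We do not treat $\sigma\le0$, finite-sample performance, or the global maximizer of the exact likelihood.

## Appendix A. Proofs of the main results

The lemmas used here are proved in Appendix B. Write
$$
k=k_n,\qquad \delta=t_n^{-\xi/4},\qquad T_-=(1-\delta)t_n,\qquad T=(1+\delta)t_n .
$$
For all $a,C>0$ we have $n^{-a}=o(r)$ and $r^aL^C\to0$.

Let $\overline W(t)=W([0,t])$, and let $N(t)$ and $K(t)$ count arrivals and clusters up to time $t$. Since $\int\omega\,\rho(d\omega)=1$ and $\int\omega^2\rho(d\omega)=1-\sigma$, the process $\overline W(t)-\beta t^\xi$ is a martingale with variance $(1-\sigma)\beta t^\xi$. Also $N(t)$ has mean $\beta t^{1+\xi}/(1+\xi)$ and variance $O(t^{2+\xi})$. Chebyshev's inequality gives
$$
\tau_n=t_n\big(1+O_P(t_n^{-\xi/2})\big), \tag{A.1}
$$
so $\tau_n\in[T_-,T]$ with probability tending to one.

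The process $K$ is Poisson. Its mean function satisfies
$$
\Psi(t)=\int_0^t\frac{(1+t-\theta)^\sigma-1}{\sigma}\,\alpha(d\theta)=C_\phi\beta t^p\big(1+O(t^{-\sigma})\big),\qquad \Psi'(t)\sim pC_\phi\beta t^{p-1}. \tag{A.2}
$$
For each $i\ge1$, the times at which clusters receive their $i$th point have mean density
$$
\frac{\Gamma(i-\sigma)}{\Gamma(1-\sigma)\Gamma(i)}\int_0^t(t-\theta)^{i-1}(1+t-\theta)^{\sigma-i}\alpha(d\theta)\le pC_\phi\beta t^{p-1}. \tag{A.3}
$$

For a function $f$ of $(m,x)$, put
$$
\mathbb G_tf=k^{-1/2}\Big(\sum_{j\le K(t)}f(M_j(t),X_j(t))-\beta t^p\int fg_{\phi,1/t}\Big).
$$
Because $g_{\phi,\varepsilon}\le g_\phi$,
$$
\mathbb E(\mathbb G_tf)^2\le(t/t_n)^p\,\mathbb Ef(M,X)^2. \tag{A.4}
$$
Finally, define
$$
Z_n=-\frac{\overline W(T)-\beta T^\xi}{\sqrt{(1-\sigma)\beta T^\xi}},\qquad \Delta_n=(\mathbb G_T\ell^*,Z_n). \tag{A.5}
$$

### Proof of Corollary 2

Let $s_0=T/(4L^2)$. Let $R^*$ count the arrivals in $[T(1-L^{-2}),\,T(1-L^{-2}/2)]$ that belong to clusters born before $s_0$. For large $n$, on the event $\tau_n\in[T_-,T]$, we have $R(x)\ge R^*$ throughout $[L^{-2},2\log L]$.

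Campbell's formula gives
$$
\mathbb ER^*=\frac{T}{2L^2}\int_0^{s_0}\big(1-(1+s_0-\theta)^{\sigma-1}\big)\alpha(d\theta)\asymp nL^{-2-2\xi},
$$
$$
\mathrm{var}(R^*)\le\mathbb ER^*+\Big(\frac T{2L^2}\Big)^2\beta s_0^\xi=o\big((\mathbb ER^*)^2\big).
$$
So $R(x)\ge\mathbb ER^*/2$ on the whole interval with probability tending to one.

Integrate the predictable indicator of this inequality against the martingale of Proposition 1, starting at $L^{-2}$. The variance of the integral at $2\log L$ is at most $4\log L/\mathbb ER^*$. Doob's inequality now bounds the oscillation of $H(x)-x$ on the interval by $\tilde O(n^{-1/2})$. By (A.1), $x_{n_0}$ lies in the interval with probability tending to one. ∎

### Proof of Proposition 4

(i) Suppose that $\mathbb Eq^2<\infty$. Each $g_\phi(m,\cdot)$ is absolutely continuous on $\mathbb R$, and $\int|\partial_xg_\phi|<\infty$. So the density of $X$ is absolutely continuous on $\mathbb R$. By Jensen's inequality, its Fisher information for location is at most $\mathbb Eq^2$.

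By (2.2), this density is $p(1-e^{-x})^{p-1}e^{-x}\mathbb 1_{x>0}$. Continuity at zero forces $p>1$, and finite information then forces $p>2$. Thus for $p\le2$ we have $\ell^*=\ell-\mathbb E\ell$.

(ii) Lemma 8(b) gives $\mathbb Eq^2<\infty$, and hence the formula for $J$. It also gives
$$
q=(\xi-1)\,\mathbb E[V^{-1}\mid M,X]-p, \tag{A.6}
$$
where $\xi>1$. Given $M=m$ and $U=u$, the density of $V$ is proportional to $v^{\xi-1}(1-v)^{\sigma-m}$ on $(0,u)$. For fixed $m$, therefore, $\ell_\xi$ is strictly increasing in $u$ and $q$ is strictly decreasing. Their conditional covariance given $M$ is negative. Their conditional means given $M$ are constant, because $V$ is independent of $M$. Hence $\mathrm{Cov}(\ell_\xi,q)<0$.

(iii) The information in $(M,X)$ is at least that in $U$, so (2.2) gives $I_{\xi\xi}\ge p^{-2}$. By (4.1), (A.6) and Jensen's inequality, $J_{\xi\xi}\le\min_b\mathrm{var}(\log V-b/V)$. The bound follows from the beta moments
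$$
\mathrm{var}(\log V)=\psi_1(\xi)-\psi_1(p+1),\quad
\mathrm{Cov}(\log V,V^{-1})=-\frac{1+\sigma}{(\xi-1)^2},\quad
\mathrm{var}(V^{-1})=\frac{p(1+\sigma)}{(\xi-1)^2(\xi-2)}.
$$
Both the trigamma difference and the subtracted fraction in (iii) equal $(1+\sigma)/(\xi^2+\sigma\xi)+O(\xi^{-4})$. This gives the stated order.

(iv) Let $\ell^\circ$ be the centred version of $\mathbb E[(\log(1-V),\log V)^\top\mid M,X]$. It is orthogonal to all square-integrable functions of $M$, and so is $q-\mathbb Eq$ when $p>2$. The sum in (4.1) has variance $\mathcal I_\sigma$. Therefore
$$
J=\mathrm{diag}(\mathcal I_\sigma,0)+J^\circ,
$$
where $J^\circ$ is defined like $J$, with $\ell^\circ$ in place of $\ell$. On $\{m=1\}$, the functions $\ell^\circ$ and $\ell$ differ by a constant. So $J^\circ$ is positive definite by Lemma 8(c). Consequently
$$
1/(J^{-1})_{\sigma\sigma}=\min_b\,(1,b)J(1,b)^\top>\mathcal I_\sigma . \qquad∎
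$$

### Proof of Theorem 6

We prove the expansion with $\Delta_n$ given by (A.5). The proof of Theorem 3 will show that this vector is asymptotically normal and is the central sequence.

*Step 1: the pilot.* The number of clusters of size at least two at time $t$ is nondecreasing in $t$. It is Poisson with mean
$$
\Psi(t)-\int_0^t(t-\theta)(1+t-\theta)^{\sigma-1}\alpha(d\theta)=(1-\sigma)C_\phi\beta t^p\big(1+O(t^{-\sigma})\big).
$$
Bound this count and $K$ at time $\tau_n$ by their values at $T_-$ and $T$. Do the same with $n_0$ in place of $n$. It follows that $K_n/k-1$, $\tilde\sigma-\sigma$ and $\tilde\xi-\xi$ are $O_P(n^{-a})$ for some $a>0$.

With probability tending to one, $\bar\phi$ is thus one of the at most nine grid points within distance $r$ of $\phi$. By a union bound, it suffices to prove the expansion when $\bar\phi$ is any deterministic sequence of such points. Then $f$ and $B$ are deterministic.

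Set
$$
A^*=\beta\tau_n^p,\qquad c^*=x_{n_0}-\bar c,\qquad z^*=(\log A^*,c^*,\phi).
$$
By (A.1), the starting point of the iteration is within $O_P(r)$ of $z^*$.

Let $B_L=\mathbb E[\chi_L\Phi_\phi\Phi_\phi^\top]$. These matrices increase with $L$, and by Lemma 8(c) they are positive definite for large $L$. Hence $\|B_L^{-1}\|=O(1)$. Lemma 8(a) gives
$$
B=C_\phi B_L+\tilde O(r),\qquad \|B^{-1}\|=O(1),\qquad \sup|f-\chi_L\Phi_\phi|=\tilde O(r). \tag{A.7}
$$
It also shows that $f$ and its first two derivatives in $x$ are bounded by a power of $L$.

*Step 2: the equation at $z^*$.* By Corollary 2, $Y_i=x_i-c^*+\tilde O(n^{-1/2})$ uniformly over $x_i\in[L^{-2},2\log L]$. For all other $i$, monotonicity of $H$ shows that, with probability tending to one, both $Y_i$ and $x_i-c^*$ lie outside $[1/L,\log L]$. There $f$ vanishes. Thus
$$
S=\sum_jf\big(M_j(\tau_n),X_j(\tau_n)-c^*\big)+\tilde O(kn^{-1/2}),
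$$
and $kn^{-1/2}\asymp\sqrt k\,T^{-(1-\sigma)/2}$.

Next, by (A.1),
$$
\varepsilon(z^*)=\tau_n^{-1}(\tau_n/t_n)^{(1+\xi)/(1-\sigma)}=\tau_n^{-1}+O_P(T^{-1-\xi/2}).
$$
For $m\le L$ and $x\le2\log L$, formula (2.1) gives $|\partial_\varepsilon g_{\phi,\varepsilon}|\le L^3g_\phi$. Replacing $\varepsilon(z^*)$ by $1/\tau_n$ therefore changes $A^*\mu(z^*)$ by $\sqrt k\,\tilde O(T^{\sigma/2-1})$. Lemma 9 now yields
$$
A^*F(z^*)=\sqrt k\,\big(\mathbb G_Tf+\tilde O(r^{1/2})\big). \tag{A.8}
$$
In particular, $F(z^*)=\tilde O(k^{-1/2})$.

*Step 3: the iteration.* Consider the ball $\mathcal B=\{z:|z-z^*|\le r^{1/2}\}$. On it, $\varepsilon(z)$ and its gradient are uniformly $\tilde O(1/T)$. By (2.1), setting $\varepsilon=0$ changes $\mu$ and its derivative by $\tilde O(1/T)$ there. Derivatives in $c$ are taken on $f$.

The first two parameter derivatives of $g_{\phi'}$ have locally bounded $L^1$ norms, since those of $w_{\phi'}$ do. Hence the map
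$$
(c,\phi')\mapsto\int f(m,x-c)\,g_{\phi'}(m,x)
$$
has derivatives up to order two bounded by a power of $L$. At $(0,\bar\phi)$, its value is the first column of $B$. Its three partial derivatives there are the other columns, after an integration by parts for $c$.

Together with (A.8), this shows that the Jacobian of $F$ is $-B+\tilde O(r^{1/2})$, uniformly on $\mathcal B$. So, with probability tending to one, the map $z\mapsto z+B^{-1}F(z)$ sends $\mathcal B$ into itself and satisfies
$$
\big|z+B^{-1}F(z)-z^*-B^{-1}F(z^*)\big|\le r^{1/4}|z-z^*|,\qquad z\in\mathcal B .
$$
Since $r^{L/4}$ is smaller than every negative power of $n$, we obtain
$$
\hat z-z^*=B^{-1}F(z^*)+o_P(k^{-1/2}).
$$
Now use (A.4), (A.7), (A.8) and $A^*=(k/C_\phi)(1+O_P(\delta))$ to get
$$
\sqrt k\,(\hat z-z^*)=\mathbb G_T\big(B_L^{-1}\chi_L\Phi_\phi\big)+o_P(1).
$$
This is $\tilde O(1)$. By Lemma 10 and (A.4), its last two coordinates equal $J^{-1}\mathbb G_T\ell^*+o_P(1)$.

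*Step 4: the third parameter.* Let $u=\tau_{n_1}/\tau_n$. By (A.1), $(1-u)L\to1/(1+\xi)$ in probability. So Corollary 2 applies at $x_{n_1}$, and with Step 3 it gives $\hat u-u=\tilde O(k^{-1/2})$.

Replacing $(\hat A,\hat\sigma,\hat\xi,\hat u)$ by $(A^*,\sigma,\xi,u)$ changes $\log\hat\beta$ by $\tilde O(k^{-1/2})=o_P(T^{-\xi/2})$. After this replacement we find
$$
\log\frac{\hat\beta}{\beta}=-\frac p{1-\sigma}\log\frac{n-n_1}{\int_{\tau_{n_1}}^{\tau_n}\beta s^\xi ds}+o_P(T^{-\xi/2}).
$$
By Doob's inequality, $N(t)-\int_0^t\overline W(s)\,ds$ is $O_P(\sqrt n)$ uniformly on $[0,T]$. Likewise, the oscillation of $\overline W(s)-\beta s^\xi$ on $[(1-2/L)T,T]$ is $o_P(T^{\xi/2})$. The ratio inside the last logarithm is therefore
$$
1+\frac{\overline W(T)-\beta T^\xi}{\beta T^\xi}+o_P(T^{-\xi/2}).
$$
Hence $\sqrt{k_n'}\,\log(\hat\beta/\beta)=Z_n+o_P(1)$. ∎

### Proof of Theorem 3

*Step 1: alternatives with a shifted origin.* Fix $a,b\in\mathbb R$, with $b=0$ if $p\le2$, and put $c=b/\sqrt k$. Generate the arrivals under $P_{\eta_n,\zeta_n}$ and then apply the map
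$$
s\mapsto T-e^c(T-s)
$$
to all times. Call the resulting law $P_n'$. The map is increasing, so under $P_n'$ the partition has the same law as under $P_{\eta_n}$, whatever $a$ and $b$ are.

Let $G_n=\beta T^pg_{\phi,1/T}$. Let $G_n'$ be the intensity of the pairs $(M_j(T),X_j(T))$ under $P_{\eta_n,\zeta_n}$. Their intensity under $P_n'$ is $G_n''(m,x)=G_n'(m,x+c)$.

Under each of these laws, given the pairs, the repeats up to $T$ are uniform between the first arrival of their cluster and $T$. So the likelihood ratio $\mathcal L_n$ of $P_n'$ to $P_\eta$, for the process observed up to $T$, is that of two Poisson processes with intensities $G_n''$ and $G_n$. Likelihood ratios here are densities of absolutely continuous parts.

*Step 2: changing the parameters.* Let $\nu$ be the mean measure of the atoms with $\theta\le T$, marked by their arrivals. Let $\nu_+$ be its restriction to atoms with at least one arrival by $T$. Put $v=\theta/T$ and $o=\omega T$.

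The definition of $\zeta_n$ gives $\zeta_n-1=(h_3+o(1))/\sqrt{(1-\sigma)\beta T^\xi}$. Thus the change of parameters multiplies $\nu$ by $e^{\lambda_n}$, where
$$
\lambda_n=\frac{a+h_\phi^\top\ell^{\,c}}{\sqrt k}-\frac{h_3\,\omega}{\sqrt{(1-\sigma)\beta T^\xi}},\qquad
\ell^{\,c}=\Big(\frac{\Gamma'(1-\sigma)}{\Gamma(1-\sigma)}-\log o,\ \frac1\xi+\log v\Big)^\top,
$$
up to $o(1)$ changes in the coefficients $a$ and $h$. The vector $\ell^{\,c}$ is the complete-data score.

Under $\nu_+$, the variables $(v,o,m,x)$ are distributed according to $C_\phi\beta T^pe^{-o/T}$ times a fixed probability law. Under that law, $(v,m,x)$ is distributed as $(V,M,X)$, and $o$ is conditionally gamma with shape $m-\sigma$ and rate $1-v$. In particular, $\ell^{\,c}$ has exponential moments near zero, and $\mathbb E[\ell^{\,c}\mid m,x]=\ell$.

Since also $\int\omega^4e^{\omega/2}d\nu=O(T^\xi)$, we have
$$
\int(e^{\lambda_n}-1-\lambda_n)^2d\nu_+\le\int\lambda_n^4e^{2|\lambda_n|}d\nu_+=O(k^{-1}+T^{-\xi}).
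$$
Let $\bar\lambda_n$ be the conditional mean of $\lambda_n$ given $(m,x)$ under $\nu_+$. By Jensen's inequality,
$$
\big\|G_n'/G_n-1-\bar\lambda_n\big\|_{L^2(G_n)}\to0. \tag{A.9}
$$

We next identify the two parts of $\bar\lambda_n$. The conditional mean of $\ell^{\,c}$ under $\nu_+$ differs from $\ell$ by $o(1)$ in $L^2(G_n/k)$. Indeed, the squared distance is a bounded multiple of
$$
\mathbb E\,\frac{\big|\mathbb E[(\ell^{\,c}-\ell)e^{-o/T}\mid m,x]\big|^2}{\mathbb E[e^{-o/T}\mid m,x]} .
$$
The integrand tends to zero, and it is dominated by $\mathbb E[|\ell^{\,c}-\ell|^2\mid m,x]$.

For the term in $\omega$, take $f_2\in C_c^\infty((0,\infty)^2)$, and read $f_2(m/T,x)$ as zero when $m=0$. For fixed $(\omega,v)$,
$$
(m/T,x)\to\big(\omega(1-v),-\log(1-v)\big)\quad\text{in probability.}
$$
By Markov's inequality, $f_2(m/T,x)\ne0$ with probability at most $C\omega$. Dominated convergence gives
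$$
T^{-\xi}\int\big(f_2(m/T,x)-\omega\big)^2d\nu\to\beta\iint\big(f_2(\omega(1-v),-\log(1-v))-\omega\big)^2\rho(d\omega)\,\xi v^{\xi-1}dv .
$$
The limit can be made arbitrarily small by the choice of $f_2$. Conditional means are best $L^2$ approximations. So $\omega$ differs from its conditional mean, extended by zero to $m=0$, by $o(T^{\xi/2})$ in $L^2(\nu)$.

These approximations have two consequences. First, the compensated Poisson integral of $\bar\lambda_n$ equals
$$
\mathbb G_T(a+h_\phi^\top\ell)+h_3Z_n+o_P(1).
$$
Second, for every $\delta_0>0$ there are fixed, smooth, compactly supported functions $f_1$ on $\mathbb N\times(0,\infty)$ and $f_2$ on $(0,\infty)^2$ such that
$$
\kappa_n=k^{-1/2}f_1(m,x)+T^{-\xi/2}f_2(m/T,x)\quad\text{satisfies}\quad\limsup_n\|\bar\lambda_n-\kappa_n\|_{L^2(G_n)}\le\delta_0. \tag{A.10}
$$
Each of the two terms of $\kappa_n$ approximates the corresponding part of $\bar\lambda_n$.

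*Step 3: translating.* Let $\|\cdot\|$ be the norm of $L^2(\mathbb N\times\mathbb R)$. We have $\sup|\kappa_n|\to0$, and $|\sqrt{1+y}-\sqrt{1+\kappa}|\le2|y-\kappa|$ for $y\ge-1$ and $|\kappa|\le1/2$. So (A.9) and (A.10) give
$$
\limsup_n\big\|\sqrt{G_n'}-\sqrt{G_n}\,(1+\kappa_n/2)\big\|\le2\delta_0 .
$$
Translation by $c$ preserves this norm. If $b\ne0$, Lemma 8(b) shows that it changes $\sqrt{G_n}$ into $\sqrt{G_n}(1+cq/2)$, up to $o(1)$ in norm. It changes $\kappa_n$ uniformly by $O(k^{-1/2}T^{-\xi/2})$, while $\|\sqrt{G_n}\|=O(\sqrt k)$. Letting $\delta_0\to0$, we conclude that
$$
\big\|\sqrt{G_n''}-\sqrt{G_n}\,\big(1+(\bar\lambda_n+cq)/2\big)\big\|\to0 .
$$

The approximation (A.10) also holds for $\bar\lambda_n+cq$, with a different $f_1$. It implies the Lindeberg condition of Lemma 11. The two terms of $\kappa_n$ eventually have disjoint supports, so
$$
\int(\bar\lambda_n+cq)^2G_n\to s^2:=\mathbb E(a+h_\phi^\top\ell+bq)^2+h_3^2 .
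$$
Lemma 11 now gives
$$
\log\mathcal L_n=\mathbb G_T(a+h_\phi^\top\ell+bq)+h_3Z_n-\tfrac12s^2+o_P(1)\ \Rightarrow\ \mathcal N(-\tfrac12s^2,s^2). \tag{A.11}
$$

*Step 4: passing to the observations.* Let $\mathcal O_n$ be either $\Pi_n$ or $(\Pi_n,\tau_1,\dots,\tau_n)$. We have $\mathbb E\mathcal L_n\le1$, and the limit law of $\mathcal L_n$ has mean one. So $(\mathcal L_n)$ is uniformly integrable, and the singular part of $P_n'$ has vanishing mass. In particular, $P_n'(\tau_n>T)\to0$.

On $\{\tau_n\le T\}$, the process up to $T$ determines $\mathcal O_n$. Therefore, uniformly over measurable sets $E$,
$$
P_n'(\mathcal O_n\in E)=\mathbb E[\mathcal L_n\mathbb 1_{\mathcal O_n\in E}]+o(1).
$$
The likelihood ratio of $\mathcal O_n$ is thus $\mathbb E[\mathcal L_n\mid\mathcal O_n]+o_P(1)$.

Suppose that $\mathcal L_n$ is within $o_P(1)$ of a function of $\mathcal O_n$. Truncating that function and using uniform integrability gives $\mathbb E[\mathcal L_n\mid\mathcal O_n]-\mathcal L_n\to0$ in $L^1$. The log-likelihood ratio of $\mathcal O_n$ then has the expansion (A.11). It remains to verify the supposition in the two cases.

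For (i), choose $a$ and $b$ so that $a+h_\phi^\top\ell+bq=h_\phi^\top\ell^*$. The random term in (A.11) is then $h^\top\Delta_n$, and $s^2=h^\top\mathbf Jh$. The Cramér–Wold device gives $\Delta_n\Rightarrow\mathcal N(0,\mathbf J)$. By the expansion already proved for Theorem 6,
$$
\Delta_n=\mathbf JD_n(\hat\eta_n-\eta)+o_P(1),
$$
and the main term is a function of $\Pi_n$.

For (ii), take $b=0$. The term $Z_n$ has just been dealt with. By (A.4) and Lemma 9,
$$
\mathbb G_T(a+h_\phi^\top\ell)=\mathbb G_{\tau_n}\big(\chi_L(a+h_\phi^\top\ell)\big)+o_P(1),
$$
and the main term is a function of the time-stamped data. ∎

### Proof of Theorem 7

The pairs $(\omega_j^*,s_j)$ form a Poisson process with intensity $\pi_\omega(s)\,\rho(d\omega)\,ds$, where
$$
\pi_\omega(s)=\int_0^s\omega e^{-\omega(s-\theta)}\alpha(d\theta)=\beta\xi\,\omega s^\xi\int_0^1e^{-\omega s(1-v)}v^{\xi-1}dv .
$$
Given these pairs, the repeats of the clusters are independent Poisson processes, with rate $\omega_j^*$ on $(s_j,\infty)$ for cluster $j$.

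*Case $p<2$.* The quantity $s\,\partial_s\log\pi_\omega(s)$ is a continuous function of $\omega s$. It tends to $\xi$ at zero and, by Watson's lemma, to $\xi-1$ at infinity. So it is bounded. Also $\int\pi_\omega(s)\rho(d\omega)=\Psi'(s)$.

Set $\pi_\omega(s)=0$ for $s\le0$. Splitting at $s=2$ and using the Cauchy–Schwarz inequality and (A.2), we get
$$
\iint\Big(\sqrt{\pi_\omega(s-1)}-\sqrt{\pi_\omega(s)}\Big)^2\rho(d\omega)\,ds\le2\Psi(2)+C\int_1^\infty\frac{\Psi'(s)}{s^2}\,ds<\infty .
$$
If $\mu'\ll\mu$ and $\int(\sqrt{d\mu'/d\mu}-1)^2d\mu<\infty$, the Poisson law with mean $\mu'$ is absolutely continuous with respect to the one with mean $\mu$ [14]. Hence the law of the whole arrival process delayed by one unit is absolutely continuous with respect to $P_\eta$.

If $\tau_n-\hat\tau_n(\Pi)\to0$ in $P_\eta$-probability, the same convergence must hold under the delayed law. But the delay leaves $\Pi$ unchanged and adds one to $\tau_n$, so the limit under that law is $1$. This is a contradiction.

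*Case $p\ge2$.* Here $\xi>1$. The nondecreasing process $W^*(t)=\sum_j\omega_j^*\mathbb 1_{s_j<t}$ has mean asymptotic to $\beta t^\xi$ and variance $O(t^\xi)$. Chebyshev's inequality and the Borel–Cantelli lemma along the integers give $W^*(t)\sim\beta t^\xi$ almost surely.

Define
$$
H^*(t)=\sum_{l\text{ a repeat},\ \tau_l\le t}\frac1{W^*(\tau_l)} .
$$
Given the pairs $(\omega_j^*,s_j)$, the process $H^*(t)-(t-\tau_1)$, $t\ge\tau_1$, is a martingale. Its variance is at most $\int_{\tau_1}^\infty ds/W^*(s)<\infty$. So $H^*(t)-t$ converges almost surely to a finite limit $Z^*$.

The weights $\omega_j^*=\lim_nm_{n,j}/t_n$ are functions of $\Pi$, and hence so is each $H^*(\tau_n)$. It suffices to show that $Z^*$ is a function of $\Pi$, because we can then take $\hat\tau_n=H^*(\tau_n)-Z^*$.

The points $\Gamma_j=\Psi(s_j)$ form a unit-rate Poisson process. By (A.2) and the mean value theorem, almost surely
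$$
s_j-\Psi^{-1}(j)=(1+o(1))\,d_j\,\frac{\Gamma_j-j}{\sqrt j},\qquad d_j=\frac{\sqrt j}{\Psi'(\Psi^{-1}(j))}\asymp j^{1/p-1/2}.
$$
The constants $d_j$ are bounded because $p\ge2$. The centred variables $(\Gamma_{4^i}-4^i)/2^i$ have covariances $2^{-|i-i'|}$. So the Cesàro means of $s_{4^i}-\Psi^{-1}(4^i)$ tend to zero in probability.

It follows that $Z^*$ is the limit in probability of the Cesàro means of $H^*(s_{4^i})-\Psi^{-1}(4^i)$. These are functions of $\Pi$, since $s_j=\tau_{i_j}$. ∎

## Appendix B. Technical lemmas

Let $\mathcal S_L=\{(m,x):m\le L,\ 1/(2L)\le x\le2\log L\}$.

**Lemma 8.**

*(a) On $\mathcal S_L$, the functions $\Phi_\phi$, $\partial_x\Phi_\phi$, $\partial_x^2\Phi_\phi$ and $\nabla_\phi\Phi_\phi$ are $O(L^C)$ for some $C$, locally uniformly in $\phi$.*

*(b) If $p>2$, then $\mathbb Eq^2<\infty$ and (A.6) holds. Moreover, as $c\to0$ and $\varepsilon\downarrow0$,*
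$$
\big\|\sqrt{g_{\phi,\varepsilon}(\cdot,\cdot+c)}-\sqrt{g_{\phi,\varepsilon}}\,(1+cq/2)\big\|=o(|c|).
$$

*(c) The functions $1,q,\ell_\sigma,\ell_\xi$ are linearly independent on $\{1\}\times E$, for every nonempty open interval $E\subset(0,\infty)$.*

*Proof.* Drop $\phi$ from the notation, and put $u=1-e^{-x}$ and $v=1-e^{-y}$. In the mixture (2.1), the conditional density of $v$ given $(m,x)$ is proportional to $v^{\xi-1}(1-v+\varepsilon)^{\sigma-m}$ on $(0,u)$. The second factor is increasing. Hence
$$
v\text{ given }(m,x)\text{ is stochastically larger than }u\cdot\mathrm{Beta}(\xi,1). \tag{B.1}
$$
We also have $\partial_xg_\varepsilon=m(w_\varepsilon-g_\varepsilon)$.

(a) For $y\ge1/(4L)$, $\partial_y\log w=O(L)$. Restricting the integral in (2.1) to $[x-1/(4L),x]$ shows that $mw/g=O(L)$ on $\mathcal S_L$.

The score $\ell$ is the conditional mean of $\nabla_\phi\log w$. Its derivative $\nabla_\phi\ell$ is the conditional mean of $\nabla_\phi^2\log w$ plus the conditional covariance of $\nabla_\phi\log w$. By (B.1) and $y\le x$, both are $O(\log^2L)$. The other bounds follow from the identities
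$$
q=m\Big(\frac wg-1\Big),\qquad \partial_x\frac wg=\frac wg(\partial_x\log w-q),\qquad \nabla_\phi q=\partial_x\ell=\frac{mw}g(\nabla_\phi\log w-\ell),
$$
and one further differentiation in $x$.

(b) Since $\xi>1$, the function $w_\varepsilon(m,\cdot)$ is absolutely continuous on $\mathbb R$. So $q_\varepsilon=\partial_x\log g_\varepsilon$ is the conditional mean of
$$
\partial_y\log w_\varepsilon=\frac{\xi-1}v-p-d,\qquad d=\frac{(m-\sigma)\varepsilon e^y}{1+\varepsilon e^y}.
$$
Taking $\varepsilon=0$ gives (A.6).

By (B.1), the conditional mean of $(\xi-1)/v$ is at most $\xi/u$. Further, $0\le d\le\log(w_0/w_\varepsilon)$, so $d^2w_\varepsilon\le w_0$. Jensen's inequality gives
$$
q_\varepsilon^2g_\varepsilon\le Cu^{-2}g_0 ,
$$
which is integrable by (2.2).

Thus each $\sqrt{g_\varepsilon(m,\cdot)}$ is locally absolutely continuous on $\mathbb R$. By dominated convergence, both $\partial_x\sqrt{g_\varepsilon}$ and $q\sqrt{g_\varepsilon}/2$ tend to $q\sqrt{g_0}/2$ in $L^2$. To finish, write the translation increment as the integral of translated derivatives, and use continuity of translations in $L^2$.

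(c) Suppose that $a+bq+h_1\ell_\sigma+h_2\ell_\xi=0$ on $\{1\}\times E$. Multiply by $g$ and apply $1+\partial_x$, which maps $g(1,\cdot)$ to $w(1,\cdot)$. After dividing by $w$, we get
$$
a+b\Big(\frac{\xi-1}u-p\Big)+h_1\log(1-u)+h_2\Big(\frac1\xi+\log u\Big)=0
$$
on an interval. Hence $h_1=h_2=0$.

The function $q(1,\cdot)=w/g-1$ is analytic on $(0,\infty)$ and unbounded near zero. It is therefore not constant on $E$, and $a=b=0$. ∎

**Lemma 9.** *Let $f=f_n$ be deterministic and supported in $\{m\le L,\ 1/L\le x\le\log L\}$. Suppose that $f$, $\partial_xf$ and $\partial_x^2f$ are bounded by a power of $L$. Then*
$$
\sup_{T_-\le t\le T,\ |c|\le r^{1/2}}\big|\mathbb G_tf(\cdot,\cdot-c)-\mathbb G_Tf\big|=\tilde O(r^{1/2}).
$$

*Proof.* First let $f_0$ be supported in $\mathcal S_L$, with $f_0$ and $\partial_xf_0$ bounded by a power of $L$. For a cluster born by time $T$, let $\mathcal V$ be the total variation on $[T_-,T]$ of the path $t\mapsto f_0(M_j(t),X_j(t))$. The path is taken to be zero before the birth.

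On $\mathcal S_L$, we have $|X_j'(t)|=(e^{X_j(t)}-1)/t\le L^2/t$. The path can jump only at one of the first $L+1$ arrivals of the cluster. By (A.3), the clusters with such an arrival in $[T_-,T]$ have $\nu_+$-measure $O(L\delta k)$. Hence
$$
\int\mathcal V^2d\nu_+\le L^C\delta k .
$$

The increment of the path from $T_-$ is the difference of two families that are nondecreasing in $t$ and bounded by $\mathcal V$. Each family has nested subgraphs, so it is a VC class of index at most two. For such a class, the expected supremum of the empirical process is at most a universal constant times the $L^2$ norm of the envelope [16, Theorems 2.6.7 and 2.14.1].

Apply this bound conditionally on the Poisson number of clusters. The fluctuation of that number contributes at most $\|\mathcal V\|_{L^2(\nu_+)}$ to the expected supremum of each unnormalized sum. Therefore
$$
\mathbb E\sup_t|\mathbb G_tf_0-\mathbb G_Tf_0|\le L^C\delta^{1/2}.
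$$
By (A.4), we also get $\mathbb E\sup_t|\mathbb G_tf_0|\le L^C$.

Use the first bound for $f$. Use the second, uniformly in $|c|\le r^{1/2}$, for $\partial_xf(\cdot,\cdot-c)$, and integrate over $c$. ∎

**Lemma 10.** *As $L\to\infty$, the last two coordinates of $B_L^{-1}\chi_L\Phi_\phi$ converge to $J^{-1}\ell^*$ in mean square under the law of $(M,X)$.*

*Proof.* By block inversion, these coordinates equal $J_L^{-1}\chi_Le_L$. Here $e_L=\ell-a_L-b_Lq$ is the least-squares residual with weight $\chi_L$, and $J_L=\mathbb E[\chi_Le_Le_L^\top]$. It suffices to show that $\chi_L^{1/2}e_L\to\ell^*$ in $L^2$. If $p>2$, this follows from dominated convergence.

Let $p\le2$, and consider one coordinate of $\ell$. We have $\mathbb E\chi_Le_L^2\le\mathbb E\ell^2$ and $\|B_L^{-1}\|=O(1)$, so $(a_L,b_L)$ is bounded. It follows that $b_L\chi_L^{1/2}q$ is bounded in $L^2$.

By Proposition 4(i), $\mathbb E\chi_Lq^2\to\infty$, and hence $b_L\to0$. Thus $b_L\chi_L^{1/2}q$ tends to zero pointwise, and therefore weakly in $L^2$. The normal equation $\mathbb E\chi_Le_Lq=0$ gives
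$$
\mathbb E\big(b_L\chi_L^{1/2}q\big)^2=\mathbb E\big[\chi_L^{1/2}(\ell-a_L)\cdot b_L\chi_L^{1/2}q\big]\to0,
$$
because $\chi_L^{1/2}\ell$ and $\chi_L^{1/2}$ converge strongly and $a_L$ is bounded. The other normal equation, $\mathbb E\chi_Le_L=0$, now gives $a_L\to\mathbb E\ell$. ∎

The last lemma is the Poisson form of Le Cam's second lemma; compare [8, Chapter 2].

**Lemma 11.** *Let $G_n$ and $\tilde G_n$ be finite intensities, and let $\Xi_n$ be a Poisson process with intensity $G_n$. Suppose that functions $\lambda_n$ satisfy*
$$
\big\|\sqrt{\tilde G_n}-\sqrt{G_n}(1+\lambda_n/2)\big\|\to0,\qquad\int\lambda_n^2G_n\to s^2,\qquad\int\lambda_n^2\mathbb 1_{|\lambda_n|>\delta_0}G_n\to0
$$
*for every $\delta_0>0$. Then the log-likelihood ratio of $\tilde G_n$ to $G_n$ equals $\int\lambda_n\,d(\Xi_n-G_n)-s^2/2+o_P(1)$, and the integral converges in law to $\mathcal N(0,s^2)$.*

*Proof.* The mass of $\tilde G_n$ on $\{G_n=0\}$ tends to zero. Elsewhere put $y_n=(\tilde G_n/G_n)^{1/2}-1$. The log-likelihood ratio is
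$$
2\int\log(1+y_n)\,d\Xi_n-\int(2y_n+y_n^2)\,G_n+o(1).
$$
Since $2y_n-\lambda_n\to0$ in $L^2(G_n)$, the functions $y_n$ also satisfy the Lindeberg condition. So the maximum of $|y_n|$ over the points of $\Xi_n$ tends to zero in probability. Truncation and Chebyshev's inequality give $\int y_n^2\,d\Xi_n\to s^2/4$ in probability.

A second-order expansion of the logarithm proves the first claim. Expanding the characteristic exponent $\int(e^{it\lambda_n}-1-it\lambda_n)G_n$ proves the second. ∎
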